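# A Short Proof that a Forager Can Learn the Optimal Rate

Claude

*Autonomous unpublished manuscript*

McNamara & Houston (1985) proposed that an animal should leave each patch of food when its intake rate there falls to its average rate so far. Their main result is that this average converges to the maximum long term rate. They proved this for identical patches and a constant travel time, and referred the general case to a theory of Markov renewal processes. We give a short, elementary proof of the general case. We assume finitely many patch types, each giving a deterministic, non-increasing flow of food that tends to zero. The estimate then converges along every sequence of patches in which the types have limiting frequencies, some food is available in the long run, and the mean travel time has a finite positive limit. In the original random environment, the strong law of large numbers therefore gives convergence with probability one.

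## Introduction

The marginal value theorem (Charnov, 1976) tells a forager to leave a patch when its intake rate drops to the maximum long term rate $\gamma^*$. An animal that does not know $\gamma^*$ can use the rate it has achieved so far instead. McNamara & Houston (1985) state that this estimate tends to $\gamma^*$ with probability one. The difficulty is feedback: the estimate determines the stay times, which determine the next estimate, so the order of the patches matters.

For identical patches and a constant travel time, McNamara & Houston show that the estimates are eventually monotone and identify the limit as a fixed point. Monotonicity fails when patches differ, and for that case they appeal to McNamara (1985). They note that the latter theory strictly applies only to patches that run out of food in finite time. They remark that it can be extended, but do not give the extension. (Our account of McNamara (1985) rests on its abstract and on their description, not on an examination of its proof.)

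Related rules have been analysed by stochastic approximation. Busa-Fekete et al. (2015) treat a classification threshold that is also a ratio of running totals. Neely (2020) maximizes a reward rate with a different update, which has prescribed step sizes and is confined to a known interval. His analysis assumes bounded second moments.

Our proof borrows some familiar ideas. Replacing a ratio by "reward minus $\gamma$ times time" is the device of Dinkelbach (1967). The comparisons with an optimal forager in Parts 1 and 2 below appear, in expectation, in Lemmas 3 and 4 of Neely (2020). Part 3 is in the spirit of Mercer's (1907) theorem, which recovers the limit of a sequence from that of a combination of the sequence and its running mean. What we add is the observation, equation (8), that each estimate is a weighted average of the earlier estimates and one further quantity that is easy to bound. The feedback can then be handled for each sequence of patches separately, with no probabilistic argument.

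## The Patchy Environment

There are $k$ patch types. After time $t$ on a patch of type $i$, food arrives at rate $r_i(t)$ and the accumulated reward is

$$
F_i(t)=\int_0^t r_i(v)\,dv<\infty .
$$

We assume that each $r_i$ is non-negative, non-increasing and tends to zero. This includes the strictly decreasing rates of McNamara & Houston, as well as patches that run out. The total food in a patch need not be finite.

An animal with threshold $\gamma>0$ stays on a patch of type $i$ for time

$$
s_i(\gamma)=\inf\{t\ge 0: r_i(t)\le\gamma\}.
$$

This time is finite and non-increasing in $\gamma$. Since $r_i-\gamma$ is positive before $s_i(\gamma)$ and non-positive afterwards, this stay maximizes $F_i(t)-\gamma t$. Calling the maximum $g_i(\gamma)$, we have

$$
F_i(t)-\gamma t\le g_i(\gamma)\quad\text{for all } t\ge0,\quad\text{with equality at } t=s_i(\gamma). \tag{1}
$$

Taking $t=0$ shows that $g_i(\gamma)\ge0$.

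Let $i_n$ be the type of the $n$th patch, and let $\tau_n\ge0$ be the travel time that follows it. We assume that, as $n\to\infty$,

$$
\frac{\#\{1\le j\le n: i_j=i\}}{n}\to\alpha_i\quad\text{for each } i,
\qquad
\frac{\tau_1+\dots+\tau_n}{n}\to\bar\tau\in(0,\infty), \tag{2}
$$

and that some type with $\alpha_i>0$ yields a positive reward. In the model of McNamara & Houston the types are drawn independently with probabilities $\alpha_i$, and the travel times are independent copies of a random variable with mean $\bar\tau$. There (2) holds with probability one, by the strong law of large numbers.

The maximum long term rate $\gamma^*$ is the unique positive solution of

$$
\sum_i\alpha_i\,g_i(\gamma^*)=\gamma^*\bar\tau. \tag{3}
$$

This is the marginal value theorem, and for completeness it is derived in Appendix 1.

## The Rule and Its Surplus

The animal starts with arbitrary constants $R_0,T_0>0$ and the estimate $\gamma_0=R_0/T_0$. On the $n$th patch it stays for time $t_n=s_{i_n}(\gamma_{n-1})$ and gains $R_n=F_{i_n}(t_n)$. With $T_n=t_n+\tau_n$, its next estimate is

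$$
\gamma_n=\frac{R_0+R_1+\dots+R_n}{T_0+T_1+\dots+T_n}>0. \tag{4}
$$

We call

$$
G_n=R_n-\gamma_{n-1}t_n=g_{i_n}(\gamma_{n-1})\ge0
$$

the *surplus* from the $n$th patch. An informed animal, using the threshold $\gamma^*$ on the same patch, would stay for time $t_n^*=s_{i_n}(\gamma^*)$ and have surplus $G_n^*=g_{i_n}(\gamma^*)$.

## Convergence in the General Case

**Theorem.** *In the environment described above, for any $R_0,T_0>0$ and any sequence of patches and travel times satisfying (2),*

$$
\gamma_n\to\gamma^*\quad\text{as } n\to\infty. \tag{5}
$$

*In particular, (5) holds with probability one in the model of McNamara & Houston.*

All sums below run over $j=1,\dots,n$. Put $W_n=T_0+\sum\tau_j$, so that $W_n/n\to\bar\tau$. The two animals' surpluses per unit of travel time are

$$
\rho_n=\frac{R_0+\sum G_j}{W_n},\qquad \rho_n^*=\frac{R_0+\sum G_j^*}{W_n}. \tag{6}
$$

The informed surplus $G_j^*$ depends only on the patch type, so (2) and (3) give

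$$
\rho_n^*\to\gamma^*. \tag{7}
$$

Substituting $R_j=G_j+\gamma_{j-1}t_j$ in (4) gives

$$
\gamma_n=\frac{W_n\rho_n+\sum t_j\gamma_{j-1}}{W_n+\sum t_j}. \tag{8}
$$

Thus $\gamma_n$ is a weighted average of $\rho_n$ and the earlier estimates.

We shall twice use the following fact. If $0\le w_j\le M$ for all $j$ and $\liminf x_j\ge0$, then

$$
\liminf_{n\to\infty}\frac1{W_n}\sum w_jx_j\ge0. \tag{9}
$$

Indeed, for any $\varepsilon>0$ all but finitely many terms are at least $-M\varepsilon$, so the lower limit is at least $-M\varepsilon/\bar\tau$.

The proof has three parts.

*Part 1. Proof that $\limsup\gamma_n\le\gamma^*$*

By (1) with $\gamma=\gamma^*$ we have $R_j\le G_j^*+\gamma^*t_j$. Hence

$$
\gamma_n\le\frac{W_n\rho_n^*+\gamma^*\sum t_j}{W_n+\sum t_j}\le\max(\rho_n^*,\gamma^*),
$$

and the right side tends to $\gamma^*$ by (7).

*Part 2. Proof that $\liminf\rho_n\ge\gamma^*$*

By (1) with $\gamma=\gamma_{j-1}$ and $t=t_j^*$ we have $G_j\ge G_j^*+t_j^*(\gamma^*-\gamma_{j-1})$. Hence

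$$
\rho_n\ge\rho_n^*+\frac1{W_n}\sum t_j^*(\gamma^*-\gamma_{j-1}).
$$

The times $t_j^*$ take at most $k$ values, and $\liminf(\gamma^*-\gamma_{j-1})\ge0$ by Part 1. The claim follows from (7) and (9).

*Part 3. Proof that $\liminf\gamma_n\ge\gamma^*$*

Every $\rho_n$ is positive, so by Part 2 there is an $a>0$ with $\gamma_0\ge a$ and $\rho_n\ge a$ for all $n$. Induction on (8) gives $\gamma_n\ge a$ for all $n$. The stay times are therefore bounded: $t_n\le\max_i s_i(a)$.

Let $L=\liminf\gamma_n$, which is finite by Part 1. Subtracting $L$ from both sides of (8) and rearranging gives

$$
\Bigl(1+\frac{\sum t_j}{W_n}\Bigr)(\gamma_n-L)=(\rho_n-L)+\frac1{W_n}\sum t_j(\gamma_{j-1}-L).
$$

The first factor on the left is bounded, so the left side tends to zero along any subsequence on which $\gamma_n\to L$. The lower limit of the right side is at least $\gamma^*-L$, by Part 2 and (9). Hence $L\ge\gamma^*$, and with Part 1 this proves (5). ∎

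Since the total time tends to infinity, $R_0$ and $T_0$ become negligible in (4). The rate actually achieved, $\sum R_j/\sum T_j$, thus also tends to $\gamma^*$.

## Convergence with a Fading Memory

McNamara & Houston make one further claim of convergence, for a rule that discounts the past. It is separate from the theorem above, but it too follows quickly from (1). For a discount rate $\beta\ge0$, the estimate is now $\gamma_n=Y_n/X_n$, where $Y_0=R_0$, $X_0=T_0$ and

$$
Y_n=R_n+e^{-\beta T_n}Y_{n-1},\qquad X_n=T_n+e^{-\beta T_n}X_{n-1}.
$$

Suppose that there is a single patch type and a constant travel time $\tau>0$. We show that $\gamma_n\to\gamma^*$ for every $\beta$.

Write $g=g_1$ and $u_n=\gamma^*-\gamma_n$. Equation (3) reads $g(\gamma^*)=\gamma^*\tau$, and the recursion gives

$$
u_n=u_{n-1}-\frac{D_n}{X_n},\qquad\text{where } D_n=R_n-\gamma_{n-1}T_n=g(\gamma_{n-1})-\gamma_{n-1}\tau .
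$$

By (1), $R_n\le\gamma^*T_n$, so $D_n\le T_nu_{n-1}$. If $u_{n-1}\ge0$, then $g(\gamma_{n-1})\ge g(\gamma^*)$, so also $D_n\ge\tau u_{n-1}$. Since $\tau\le T_n\le X_n$, it follows that

(a) if $u_{n-1}\ge0$, then $0\le u_n\le(1-\tau/X_n)u_{n-1}$;

(b) if $u_{n-1}<0$, then $u_n\ge(1-\tau/X_n)u_{n-1}$.

So $u_n$ is either always negative or eventually non-negative. In both cases $|u_n|\le(1-\tau/X_n)|u_{n-1}|$ for all large $n$. Also, $\gamma_n$ either stays above $\gamma^*$ or is eventually non-decreasing, so it is bounded away from zero. Thus $T_n$ is bounded and $X_n=O(n)$. The series with terms $\tau/X_n$ therefore diverges, and $u_n\to0$. ∎

## Discussion

The learner's rewards cannot be averaged directly, because they depend on the order of the patches. The informed animal's surpluses can be, and equation (7) is the only place where the patch frequencies enter the proof. No rule can do better than the informed animal in the long run, so the estimate cannot remain too high. An estimate that is too low only increases the surplus, and equation (8) then pulls the estimate up.

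This argument treats identical and variable patches together. It needs no analysis of the long term rate as a function of the threshold, and no preliminary proof that the estimates have a limit. Martingales, stochastic approximation and Markov renewal theory are not used.

The result is also somewhat stronger than the original. Successive patches and travel times may be dependent in any way compatible with (2). We have, however, kept the assumption that food arrives deterministically within a patch. The theory of McNamara (1985) allows random development between renewals, and we make no claim to reprove it in that generality.

## APPENDIX 1

## The Maximum Rate

We first show that (3) has a unique positive solution. By (1), each $g_i$ is a finite maximum of non-increasing affine functions of $\gamma$. It is therefore non-increasing and convex, and hence continuous, on $(0,\infty)$. So

$$
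h(\gamma)=\sum_i\alpha_ig_i(\gamma)-\gamma\bar\tau
$$

is continuous, strictly decreasing, and negative for large $\gamma$. Choose $i$ and $t$ with $\alpha_iF_i(t)>0$. Then $h(\gamma)\ge\alpha_iF_i(t)-\gamma(\alpha_it+\bar\tau)$, which is positive for small $\gamma$. Thus $h$ has exactly one positive zero $\gamma^*$.

It remains to identify this zero as the maximum long term rate, that is, the largest possible value of $\limsup\sum R_j/\sum T_j$. Part 1 uses only (1), (2) and (3), and holds for arbitrary stay times $t_j\ge0$. No rule therefore has a long term rate above $\gamma^*$. By (2) and (3), the informed animal has long term rate

$$
\frac{\sum_i\alpha_i\bigl(g_i(\gamma^*)+\gamma^*s_i(\gamma^*)\bigr)}{\bar\tau+\sum_i\alpha_is_i(\gamma^*)}=\gamma^*,
$$

so the bound is attained.
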